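# A SHORT PROOF OF STRONG CONSISTENCY IN STATISTICAL IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous image on a compact metric space without isolated points is observed on a dense set. The additive and multiplicative noises are bounded and independent of each other, and each comes near its known bounds with conditional probability bounded away from zero. Dubonos, Gaifullin and Ushakov stated that a regularized estimate of the image is then strongly consistent. We give a short, self-contained proof of their two theorems, after correcting one misprint in the hypotheses. The proof consists in passing to the limit along points where both noises tend to their extreme values.

## 1. INTRODUCTION

In electron-beam diagnostics an image may carry strong additive and multiplicative noise about which little is known. For this situation Dubonos, Gaifullin and Ushakov [1] proposed a form of regularization [2]. The noise bounds determine a corridor around the data, and a stabilizing functional is minimized over the functions lying in that corridor. Their main theorem says that, under conditions (a)–(c) below, observations on a dense set determine the image exactly. Uniform convergence of the estimates built on growing finite sets follows from it. That attainable noise bounds can identify a signal is also a familiar principle in set-membership identification [3], in regression with errors positioned at end-points [4] and in Lipschitz interpolation [5].

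The only proof of the main theorem known to us is the one in [1]. It divides the competing functions into classes according to their distance from the image and their modulus of continuity, and eliminates each class by means of a finite net and a chain of estimates. We look only at the data. With probability 1, both walls of the corridor come arbitrarily close to every point of the graph of the image, so no other continuous function fits between them. The classes, moduli, nets and estimates are all unnecessary, and the exceptional null set is chosen before any competing function is considered.

Two standard devices are retained from [1]: a geometric bound for a run of failures, and the compactness argument that leads from Theorem 1 to Theorem 2.

## 2. DEFINITIONS AND AUXILIARY RESULTS

Throughout, $E$ is a compact metric space with no isolated points, $C(E)$ is the space of real continuous functions with the uniform metric, and $f\in C(E)$ is the image. The observations are random variables

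$$n(x)=(1+e(x))f(x)+k(x),\qquad x\in E'\subseteq E,$$

on a complete probability space, and each of them is almost surely positive. The noise is subject to three conditions.

**(a)** The families $e$ and $k$ are independent of each other.

**(b)** For some constants $a_1,a_2\in(0,1)$ and $b_1,b_2>0$, and for each $x\in E'$, almost surely
$$-a_2\le e(x)\le a_1,\qquad -b_2\le k(x)\le b_1 .$$

**(c)** For each $\varepsilon>0$ there is $d>0$ such that, whenever $x\in E'$ and $S\subset E'\setminus\{x\}$ is finite, almost surely
$$P\big(|e(x)-\alpha|\le\varepsilon \mid e(y),\,y\in S\big)\ge d\quad\text{for }\alpha=a_1,\,-a_2,$$
$$P\big(|k(x)-\beta|\le\varepsilon \mid k(y),\,y\in S\big)\ge d\quad\text{for }\beta=b_1,\,-b_2 .$$

These are the conditions of [1], except that the inequalities for $e(x)$ are printed there with conditioning on $k(y)$. This is a misprint: the proof of Lemma 1 in [1] requires conditioning on $e(y)$, and the theorem is false under the literal reading (see Section 4).

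**Lemma 1.** *Suppose that $E'$ is dense in $E$. Let $z\in E$, and let $(\alpha,\beta)$ be either $(a_1,b_1)$ or $(-a_2,-b_2)$. Then with probability 1 there are points $x_m\in E'$ such that*

$$x_m\to z,\qquad e(x_m)\to\alpha,\qquad k(x_m)\to\beta. \tag{1}$$

PROOF. Fix $\varepsilon>0$ and take $d$ from (c). Since $E'$ is dense and $z$ is not isolated, we can choose distinct points $y_1,y_2,\ldots\in E'$ within distance $\varepsilon$ of $z$. Put

$$U_i=\{|e(y_i)-\alpha|\le\varepsilon\},\qquad V_i=\{|k(y_i)-\beta|\le\varepsilon\},$$

and let $M_N$ be the event that $U_i\cap V_i$ fails for all $i\le N$. Split $M_N$ into disjoint events $B\cap C$, where $B$ specifies which of $U_1,\dots,U_N$ occur and $C$ specifies which of $V_1,\dots,V_N$ occur. By (a) and (c),

$$P(B\cap C\cap U_{N+1}\cap V_{N+1})=P(B\cap U_{N+1})\,P(C\cap V_{N+1})\ge d^2P(B)P(C)=d^2P(B\cap C).$$

Summing over the pieces gives $P(M_{N+1})\le(1-d^2)P(M_N)$, so $P(M_N)\to0$. Thus almost surely some $U_i\cap V_i$ occurs. Apply this with $\varepsilon=1/m$, $m=1,2,\dots$, and let $x_m$ be the resulting point $y_i$. ∎

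We now recall the estimate of [1]. The walls of the corridor are

$$q_1(x)=\frac{n(x)-b_1}{1+a_1},\qquad q_2(x)=\frac{n(x)+b_2}{1-a_2}.$$

Call $g\in C(E)$ *admissible on* $S\subseteq E'$ if $q_1\le g\le q_2$ at every point of $S$. Let $A\subseteq C(E)$ contain $f$, and let $T:A\to[0,\infty)$ be a stabilizing functional, meaning that $\{g\in A:T[g]\le t\}$ is compact for every $t>0$. The estimate $F(\cdot\,;S)$ is any minimizer of $T$ among the members of $A$ admissible on $S$. If there are such members, they form a closed subset of $A$, and the minimum is attained by compactness.

The image is positive on $E'$. Indeed, $f(x)\le0$ would give $n(x)\le k(x)$ almost surely, and $k(x)$ is negative with positive probability by (c). Hence (b) yields $q_1(x)\le f(x)\le q_2(x)$ almost surely for each $x\in E'$. In particular,

$$f\ \text{is almost surely admissible on any given countable } S\subseteq E'. \tag{2}$$

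The same is true for uncountable $S$ if the bounds in (b) hold at all points simultaneously. Whenever $F(\cdot\,;S)$ is mentioned for uncountable $S$, it is understood, as in [1], that $A$ has an admissible member, so that the estimate is defined.

## 3. STRONG CONSISTENCY OF THE ESTIMATE

The assumptions of Section 2 are in force in both theorems.

**THEOREM 1.** *Let $E'$ be dense in $E$. With probability 1, no continuous function other than $f$ is admissible on $E'$. In particular,*

$$P\big(F(x;E')=f(x)\ \text{for all } x\in E\big)=1 .$$

PROOF. Let $D$ be a countable dense subset of $E$. Outside a single null set, the sequences (1) exist for every $z\in D$ and for both pairs $(\alpha,\beta)$. Fix an outcome outside this set, a continuous function $g$ admissible on $E'$, and a point $z\in D$.

Along the sequence for $(a_1,b_1)$ we have $n(x_m)\to(1+a_1)f(z)+b_1$, and therefore

$$g(z)=\lim g(x_m)\ge\lim q_1(x_m)=f(z).$$

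Along the sequence for $(-a_2,-b_2)$ we have $n(x_m)\to(1-a_2)f(z)-b_2$, and therefore

$$g(z)=\lim g(x_m)\le\lim q_2(x_m)=f(z).$$

So $g=f$ on $D$, and by continuity on $E$. ∎

**THEOREM 2.** *Let $E_1\subseteq E_2\subseteq\cdots$ be finite sets whose union $E'$ is dense in $E$. With probability 1, $F(\cdot\,;E_j)\to f$ uniformly on $E$ as $j\to\infty$, however the minimizers are chosen.*

PROOF. By (2) and Theorem 1, almost surely $f$ is admissible on $E'$ and is the only such continuous function. Fix such an outcome and write $F_j=F(\cdot\,;E_j)$. Minimality gives $T[F_j]\le T[f]$, so all the $F_j$ lie in one compact subset of $C(E)$. Since $F_j$ is admissible on $E_i$ for $j\ge i$, the limit of any uniformly convergent subsequence is admissible on every $E_i$, and hence equals $f$. A sequence in a compact set with only one limit point converges to that point. ∎

## 4. REMARKS ON THE NOISE CONDITIONS

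The following example shows that the correction to (c) is needed. Let $E=[0,1]$, let $E'$ be its rational points, and take

$$f\equiv4,\qquad a_1=a_2=\tfrac12,\qquad b_1=b_2=1 .$$

Let the $k(x)$ be independent and uniform on $[-1,1]$. Let $e(x)=\xi$ for all $x$, where $\xi$ is uniform on $[-\frac12,\frac12]$ and independent of $k$. Then $n(x)\ge1$, and all the conditions hold as printed in [1]. Take for $A$ the constant functions with values in $[0,4]$, and let $T[g]$ be the value of $g$. The constant $c=\frac83(1+\xi)$ belongs to $A$ and is admissible on $E'$, because $q_1\le c\le8(1+\xi)\le q_2$. Consequently $F(\cdot\,;E')\le c<4$ almost surely.

It also matters that Lemma 1 brings both noises near their bounds *at the same points*. Lemma 1 of [1] concerns the supremum of each noise separately. The argument after formula (17) of that paper shows that at each point of a certain ball one of the two noises stays away from its bound. Which noise does so may change from point to point, so the separate suprema do not by themselves give a contradiction. Treating the events $U_i\cap V_i$ jointly closes this gap without any additional hypothesis.
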